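# Sampling of generic high-bandwidth parametric surfaces at unknown locations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to within one sample, how many noiseless points are needed to recover a generic parametric surface of large bandwidth when the parameter values of the points are unknown. The surface is the image of a known algebraic manifold of dimension $d\ge2$, such as a torus, a sphere or $\mathbb R^d$, under $n>d$ functions of bandwidth $K$. Let $D$ be the number of coefficients of each function, let $g$ be the dimension of the reparametrization group, and put $\mu=(nD-g)/(n-d)$. Suppose that $K\ge Cn^3$, where $C$ depends only on the manifold. We show that, almost surely, fewer than $\mu$ random samples fit infinitely many surfaces, while $\lceil\mu\rceil+1$ samples determine the surface and, up to reparametrization, all the unknown locations. For larger $n$, the number of samples needed is $(1+o(1))D$ as $K\to\infty$, uniformly in $n$. The proof rests on an interpolation theorem for high-degree images of any smooth affine variety of dimension at least two. The results extend to unions of surfaces and to functions on them.

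## 1. Introduction

High dimensional data are often modeled as smooth functions of a few latent variables. Spherical harmonic shape models [3] and generative models of image sequences [4] are of this kind. The latent variables are not observed, so they have to be estimated together with the map that generates the data. A basic question is how many data points this requires.

Zou and Jacob [1, 2] answered the corresponding question for implicit surfaces. They showed that an irreducible zero set of a bandlimited function is determined by as many random samples as it has degrees of freedom. Their surfaces have codimension one, and the number of degrees of freedom is exponential in the ambient dimension.

This paper develops the parametric counterpart in arbitrary codimension, for **(a)** surfaces and their unions, and **(b)** functions on an unknown surface. A sample of a $d$-dimensional surface in $\mathbb R^n$ supplies $n$ numbers and introduces $d$ unknowns. One therefore hopes that each sample removes $n-d$ degrees of freedom until none are left. In codimension one this is elementary. In higher codimension the $n-d$ equations share one location and depend on the surface itself, and such counts can fail. For instance, parameter counting predicts a canonical curve of genus four through 12 general points of $\mathbb P^3$, although every such curve lies on a quadric [11]. We prove that the count is exact for generic surfaces of dimension $d\ge2$ and bandwidth $K\ge Cn^3$.

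This goes beyond earlier work in three ways.

**(i).** Uniqueness from samples at unknown locations has been studied under constraints on the locations [5]. Polynomial generative maps have been identified from the whole data distribution when the coefficient matrix has full column rank, which requires $n\ge D$ [6]. Here the locations are unconstrained, the sample is finite, and $n$ can be as small as $d+1$.

**(ii).** General identifiability theorems spend one measurement per parameter [7, 8]. The same reasoning gives $nD-g+1$ samples in our problem. We reduce this by the optimal factor $n-d$.

**(iii).** In algebraic geometry, the exactness of this count is called interpolation. Larson and Vogt settled it for Brill–Noether curves [9]. In higher dimension it has been proved for particular families, including varieties of minimal degree, del Pezzo surfaces and quadratic Veronese varieties of odd dimension [10, 11, 12]. Theorem 3 proves it for high-degree polynomial images of every smooth affine variety of dimension at least two. It is similar in spirit to the asymptotic theorem of Alexander and Hirschowitz [13]. That theorem concerns high twists of a fixed bundle, whereas our normal bundle changes with the degree.

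## 2. Background

Let $X\subset\mathbb C^m$ be a smooth irreducible affine variety of dimension $d$. For the sampling results we assume that $X$ is defined by real equations and that $\mathcal M=X\cap\mathbb R^m$ is nonempty. The $d$-dimensional manifold $\mathcal M$ is the latent space. The functions of bandwidth $K$ are

$$V_K=\{f\in\mathbb C[X]:\ |f(t)|/(1+|t|)^K\text{ is bounded on }X\}.$$

This space contains the polynomials of degree at most $K$. We write $V=V_K$ and $D=\dim V$.

Let $G$ be the group of automorphisms of $X$ that preserve $V_1$. It is the linear algebraic group stabilizing the image of $X$ in $V_1^*$, and it preserves every $V_K$. We write $g=\dim G$. The main examples are below. The torus is embedded by the sines and cosines with frequencies in $\{-1,0,1\}^d$.

| $\mathcal M$ | $V_K$ | $g$ |
|---|---|---|
| torus $\mathbb T^d$ | trigonometric polynomials with frequencies in $[-K,K]^d$ | $d$ |
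| sphere $S^d$ | spherical harmonics of degree at most $K$ | $d(d+1)/2$ |
| $\mathbb R^d$ | polynomials of degree at most $K$ | $d(d+1)$ |

**Definition 1.** A *surface of bandwidth $K$* in $\mathbb R^n$, $n>d$, is a set $\mathcal S=F(\mathcal M)$ with $F\in V^n$ real.

A generic surface has only the obvious parametrizations.

**Lemma 2.** *Let $n>d$ and $K\ge1$. Every $F$ in a nonempty Zariski open subset of $V^n$ is proper and generically injective on $X$, and has the following property. If $F'\in V^n$ and the Zariski closure of $F'(X)$ contains $F(X)$, then $F'=F\circ\gamma$ for a unique $\gamma\in G$. If $F$ and $F'$ are real, so is $\gamma$.*

The surfaces thus have $nD-g$ degrees of freedom. We put

$$c=n-d,\qquad w=nD-g,\qquad \mu=\mu(n)=\frac wc=D+\frac{dD-g}{n-d}.\tag{1}$$

All proofs are in the Appendix.

## 3. Surface recovery from samples

We observe $x_i=F(t_i)$ for $i=1,\dots,N$, and know neither $F$ nor the $t_i$. Recovery means inverting the map

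$$\Psi_N:V^n\times X^N\to\mathbb C^{nN},\qquad (F,t_1,\dots,t_N)\mapsto(F(t_1),\dots,F(t_N)),$$

up to the substitution $(F,t_i)\mapsto(F\circ\gamma,\gamma^{-1}t_i)$. The Jacobian of $\Psi_N$ plays the part of the feature matrix in [1].

### 3.1 Irreducible surfaces

Our main result says that this Jacobian has the largest rank that the symmetry allows.

**Theorem 3.** *Let $d\ge2$. There is a constant $C$, depending only on $X\subset\mathbb C^m$, such that for all $n>d$, $K\ge Cn^3$ and $N\ge1$, the Jacobian of $\Psi_N$ at a generic point has rank*

$$\min\{nN,\ nD+dN-g\}.\tag{2}$$

*In particular, $N$ general points of $\mathbb C^n$ lie on $F(X)$ for some $F\in V^n$ if and only if $N\le\mu$.*

From now on $C$ denotes this constant, taken large enough that $D\ge g$. Then $\mu\ge D$.

**Theorem 4.** *Let $n>d\ge2$ and $K\ge Cn^3$. Let the real map $F\in V^n$ and the locations $t_1,\dots,t_N\in\mathcal M$ be drawn from any joint density. The following hold almost surely.*

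1. *If $N<\mu$, infinitely many surfaces of bandwidth $K$ contain the samples.*
2. *If $N\ge\mu$, only finitely many do.*
3. *If $N\ge\mu+1$, only $F(\mathcal M)$ does. Moreover, every real solution of $F'(t_i')=x_i$ has the form $F'=F\circ\gamma$, $t_i'=\gamma^{-1}t_i$, with $\gamma\in G$ real.*

For example, a two-dimensional torus of large bandwidth in $\mathbb R^{10}$ has $10D-2$ degrees of freedom, where $D=(2K+1)^2$. Theorem 4 recovers it from about $1.25D$ samples. Even with known locations, $D$ samples would be necessary.

Passing to an implicit equation is far more expensive. In $\mathbb R^3$, a generic torus of bandwidth $K$ is an algebraic surface of degree $8K^2$. Finding its equation as a null vector of a polynomial feature matrix takes on the order of $K^6$ samples, whereas about $12K^2$ samples determine it.

When $n$ is too large for Theorem 4, the threshold is still determined asymptotically.

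**Corollary 5.** *Let $d\ge2$ and $n>n_0>d$, where $n_0=\lfloor(K/C)^{1/3}\rfloor$. Draw $F$ and the locations as in Theorem 4. Almost surely, conclusion 1 holds if $N<\mu(n)$, and conclusion 3 holds if $N\ge\mu(n_0)+1$. Both bounds are $(1+O(K^{-1/3}))D$, uniformly in $n$.*

### 3.2 Union of irreducible surfaces

We next take samples from $\mathcal S=\bigcup_{j=1}^M\mathcal S_j$, without being told which component each sample comes from.

**Theorem 6.** *Let $n>d\ge2$ and $K\ge Cn^3$. The data consist of $N_j$ samples of each surface $\mathcal S_j$ of bandwidth $K$, together with finitely many outliers in $\mathbb R^n$. Assume that the maps, locations and outliers have a joint density. Almost surely, any surface of bandwidth $K$ that contains at least $\mu+1$ data points is one of the $\mathcal S_j$.*

So the components, and their number, are determined as soon as $N_j\ge\mu+1$ for every $j$. By Theorem 4, a component with $N_j<\mu$ is not determined by its samples. Unlike the null space method of [1], this needs no further condition on the total number of samples.

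## 4. Representation of functions on surfaces

Suppose now that each sample carries a label $f(t_i)\in\mathbb R^r$, with $f\in V^r$. The function to be learned is $f\circ F^{-1}$, which is defined away from the self-intersections of $\mathcal S$. Let $\phi(t)$ be the vector of values of a real basis of $V$, and let $k(t,t')=\phi(t)^T\phi(t')$. For an orthonormal basis on the torus, $k$ is the Dirichlet kernel.

**Proposition 7.** *Let $n>d\ge2$ and $K\ge C(n+r)^3$. Let the real maps $F,f$ and the locations have a joint density. If $N\ge\mu(n+r)+1$, the labeled samples almost surely determine both $\mathcal S$ and $f\circ F^{-1}$. In the recovered parametrization,*

$$f(t)=[f(t_1)\ \cdots\ f(t_D)]\;\mathbf K^{-1}\,[k(t_1,t)\ \cdots\ k(t_D,t)]^T,\qquad \mathbf K_{ij}=k(t_i,t_j).$$

By (1), $\mu(n+r)<\mu(n)$. For large $K$ there is therefore a range of sample sizes in which the inputs alone do not determine the surface, but the labeled data determine both the surface and the function.

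## 5. Conclusion

For generic surfaces of dimension $d\ge2$ and bandwidth $K\ge Cn^3$, the sampling threshold is the number of degrees of freedom divided by the codimension. The only sample size at which uniqueness is left undecided is $N=\lceil\mu\rceil$, where there are finitely many candidates. These are identifiability results for noiseless data. They do not provide an efficient algorithm or a bound on noise amplification.

## Appendix: proofs

Theorem 3 is proved in three stages. We first show that few deformations of the surface can be confined to a proper subbundle of its normal bundle (A.3). This gives the threshold to within $c$ samples (A.4). We then remove the error by placing too many samples on a curve and moving them off it (A.5).

### A.1 Conventions and proof of Lemma 2

Constants in $O(\cdot)$ depend only on $X$. Let $\bar X$ be the normalization of the projective closure of $X$, and let $\delta$ be the degree of $X$. Locally bounded rational sections on a normal variety are regular, so $V_K=H^0(\bar X,\mathcal O(K))$. Hence

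$$D=\delta K^d/d!+O(K^{d-1}).\tag{3}$$

By Bertini's theorem, there are affine-linear functions $y_1,\dots,y_{d-1}$ whose common zero set cuts $X$ transversally in an irreducible curve $Y$ of degree $\delta$. Fix $o\in Y$ and an affine-linear $y_d$ such that $y_1,\dots,y_d$ are local coordinates centered at $o$. A nonzero element of $V_j|_Y$ has at most $\delta j$ zeros, counted with multiplicity. In particular, $\dim V|_Y\le\delta K+1$.

Fix a countable algebraically closed field $\Bbbk\subset\mathbb C$ over which these objects are defined. A point is *generic* over a countable field if it lies on no proper subvariety defined over the algebraic closure of that field. The field is $\Bbbk$ unless stated otherwise. Since $X$ is smooth, its proper subvarieties meet $\mathcal M$ in null sets. So real parameters drawn from a density are almost surely generic. The word *general* refers to a nonempty Zariski open set.

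*Proof of Lemma 2.* The sections in $V$ have no common zero on $\bar X$, and $\bar X\setminus X$ has dimension $d-1<n$. A general $F$ therefore has no zero on $\bar X\setminus X$. By compactness,

$$1+|F(t)|\asymp(1+|t|)^K.\tag{4}$$

Thus $F$ is proper, and hence finite. For $t'\ne t$, the equation $F(t')=F(t)$ imposes $n$ independent linear conditions on $F$, while $t'$ has only $d<n$ parameters. So a general $F$ is generically injective, and $F:X\to F(X)$ is the normalization map.

A map $F'$ as in the statement is dominant onto $F(X)$. Since $X$ is normal, $F'=F\circ\gamma$ for a unique dominant morphism $\gamma:X\to X$. By (4), $|\gamma(t)|/(1+|t|)$ is bounded. Composition with $\gamma$ therefore maps each $V_j$ injectively into itself, hence onto itself. As $\mathbb C[X]=\bigcup_jV_j$, we get $\gamma\in G$. If $F$ and $F'$ are real, uniqueness shows that $\gamma$ commutes with conjugation. ∎

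### A.2 Normal fields

Fix a generic $F$, and let $X^\circ$ be the open set on which $dF$ has rank $d$. It contains $o$. For $t\in X^\circ$, the normal space

$$\mathcal N_t=\mathbb C^n/\operatorname{im}dF(t)$$

has dimension $c$. Each $u\in V^n$ defines a *normal field* $\eta(t)=u(t)\bmod\operatorname{im}dF(t)$. Let $W$ be the space of these fields. The differential of $\Psi_N$ sends $(u,v_1,\dots,v_N)$ to $(u(t_i)+dF(t_i)v_i)_i$. Hence

$$\operatorname{rank}d\Psi_N=dN+\operatorname{rank}\Big(W\to\bigoplus_{i=1}^N\mathcal N_{t_i}\Big).\tag{5}$$

**Lemma 8.** *The space $W$ has dimension $w=nD-g$.*

*Proof.* The kernel of $V^n\to W$ is

$$T_F=\{u:\ u\wedge\partial_1F\wedge\dots\wedge\partial_dF=0\},$$

with derivatives taken in the coordinates $y_a$. It contains the tangent space of the orbit $F\circ G$, which has dimension $g$ by Lemma 2.

Conversely, $\dim T_F$ is constant near the generic point $F$. So any $u\in T_F$ is the initial velocity of a holomorphic curve $F_s$ with $\partial_sF_s\in T_{F_s}$. Near $o$ we can write $\partial_sF_s=dF_s\,v_s$ for a holomorphic vector field $v_s$. Along solutions of $\dot t=-v_s(t)$, the point $F_s(t(s))$ is constant. Hence $F_s(X)$ contains an open piece of $F(X)$. Lemma 2 gives $F_s\in F\circ G$, so $u$ is tangent to the orbit. ∎

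For a subspace $U\subset W$, let $\rho(U)$ be the dimension of $\{\eta(t):\eta\in U\}$ at a general point $t$. Equivalently, $\rho(U)$ is the dimension of the span of $U$ over the function field $\mathbb C(X)$.

### A.3 A gap for degenerate subspaces

**Lemma 9.** *Let $d\ge2$ and $K\ge Cn^3$, with $C$ sufficiently large. For generic $F$, every subspace $U\subset W$ with $0<\rho(U)=e<c$ satisfies*

$$\dim W-\dim U\ \ge\ \frac{(c-e)nD}{c}+\frac D{4c}.\tag{6}$$

The proof uses leading terms as in the theory of Okounkov bodies [15], with a flag that makes the body a simplex [16]. Identity (9) below is familiar from the combinatorics of positroids [17].

*Proof.* **Step 1: reduction to one map.** The preimage $\tilde U\subset V^n$ of $U$ has the same codimension as $U$. It satisfies the following condition:

$(\ast)$ every minor of size $d+e+1$, formed from elements of $\tilde U$ and the columns $\partial_1F,\dots,\partial_dF$, vanishes identically.

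This is a closed condition on $(F,\tilde U)$, and Grassmannians are complete. So the maps $F$ that admit such a subspace of a given codimension form a closed set defined over $\Bbbk$. It suffices to find one $F$ for which every $\tilde U$ satisfying $(\ast)$ has codimension at least the right side of (6).

**Step 2: leading exponents.** Expand functions in powers of $y_1,\dots,y_d$, and let $\nu(f)$ be the lexicographically smallest exponent occurring in $f$. The set $\Lambda=\nu(V\setminus\{0\})$ has $D$ elements. Let

$$\Delta=\{z\in\mathbb R^d_{\ge0}:\ z_1+\dots+z_{d-1}+z_d/\delta\le1\}.$$

Polynomials $h$ of degree at most $j$ restrict to a space of dimension at least $\delta j-O(1)$ on $Y$. Their orders at $o$ along $Y$ therefore take all but at most $C_0$ of the values $0,\dots,\delta j$, where $C_0$ depends only on $X$. If $h|_Y$ has order $z_d$, then

$$\nu\big(y_1^{z_1}\cdots y_{d-1}^{z_{d-1}}h\big)=(z_1,\dots,z_d).$$

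So $\Lambda$ omits at most $C_0$ lattice points of $K\Delta$ on each line parallel to the last axis. Since $\operatorname{vol}\Delta=\delta/d!$, equation (3) shows that $\Lambda$ and $K\Delta\cap\mathbb Z^d$ differ in $O(K^{d-1})$ points.

**Step 3: choice of $F$.** Let $\alpha_1,\dots,\alpha_{c+1}$ be equally spaced points along one edge of $\Delta$, including both ends. Let $\alpha_{c+2},\dots,\alpha_n$ be the other $d-1$ vertices. Take a prime $p$ with $n\le p\le2n$.

Within distance $O(n)$ of each of its points, $K\Delta$ contains a cube of side $(C_0+1)p$. By Step 2, we can therefore choose $a_j\in\Lambda$ with

$$|a_j-K\alpha_j|=O(n),\qquad a_j\equiv(1,j,\dots,j^{d-1})\pmod p.$$

Any $d$ of the $a_j$ are linearly independent, by the Vandermonde determinant modulo $p$. Choose $F_j\in V$ with leading term $y^{a_j}$.

**Step 4: reduction to a rank count.** For a nonzero vector $u$ of power series, define its *weight* to be $\beta=\min_j(\nu(u_j)-a_j)$. Its *leading vector* has as $j$th entry the coefficient of $y^{\beta+a_j}$ in $u_j$. If $u\in V^n$, the leading vector is supported on

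$$J(\beta)=\{j:\ \beta+a_j\in\Lambda\}.$$

The vectors $y_a\partial_aF$ have weight zero. Their leading vectors are the columns of the $n\times d$ matrix with rows $a_j$.

A nonzero minor of leading vectors is the leading coefficient of the corresponding minor of power series. So by $(\ast)$, these $d$ columns and all leading vectors of $\tilde U$ lie in a subspace $E\subset\mathbb C^n$ of dimension $d+e$. Let $b_1,\dots,b_n$ be the images of the coordinate vectors in $\mathbb C^n/E$, a space of dimension $q=c-e$.

Filter $V^n$ and $\tilde U$ by weight. The graded piece of $V^n$ of weight $\beta$ is $\mathbb C^{J(\beta)}$, and that of $\tilde U$ lies in $E\cap\mathbb C^{J(\beta)}$. Therefore

$$\operatorname{codim}\tilde U\ \ge\ \sum_{\beta\in\mathbb Z^d}\operatorname{rank}\{b_j:\ j\in J(\beta)\}.\tag{7}$$

Since any $d$ of the $a_j$ are independent, $E$ projects onto any $d$ coordinates. It follows that

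$$\text{any }c\text{ of the vectors }b_j\text{ span }\mathbb C^n/E.\tag{8}$$

In particular, at least $q+d$ of the $b_j$ are nonzero. Otherwise we could delete $d$ of the vectors and leave fewer than $q$ nonzero ones.

**Step 5: the count.** Read indices modulo $n$. Let $\ell_i$ be the least $\ell\ge0$ such that $b_i\in\operatorname{span}(b_{i+1},\dots,b_{i+\ell})$. By (8), $\ell_i\le c$.

For each $j$, the vectors $b_{j-c+1},\dots,b_j$ have rank $q$. This rank equals the number of indices $i$ in that window with $j-i<\ell_i$. Summing over $j$ gives

$$\sum_{i=1}^n\ell_i=nq.\tag{9}$$

Some $\ell_i$ lies strictly between $0$ and $c$. If not, the number of nonzero $b_i$ would be $nq/c=q+dq/c$, which is less than $q+d$.

Now replace $J(\beta)$ by

$$J'(\beta)=\{j:\ \beta/K+\alpha_j\in\operatorname{int}\Delta\}.$$

By Steps 2 and 3, this changes the membership of each $j$ for $O(nK^{d-1})$ values of $\beta$. So it changes the sum in (7) by $O(n^2K^{d-1})$.

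If $\alpha_i$ and $\alpha_j$ lie in disjoint faces of $\Delta$, then $\Delta-\alpha_i$ and $\Delta-\alpha_j$ have disjoint interiors. Indeed, in barycentric coordinates a common interior point would have all entries positive and sum zero. Together with convexity, this shows that a nonempty $J'(\beta)$ is either a single index greater than $c+1$ or an interval in $\{1,\dots,c+1\}$. Consequently

$$\operatorname{rank}\{b_j:j\in J'(\beta)\}\ \ge\ \#\big\{i\in J'(\beta):\ \{i,\dots,i+\ell_i\}\not\subset J'(\beta)\big\},$$

because each $b_i$ counted on the right lies outside the span of the later vectors in the interval.

Put $\lambda_i=\ell_i/c$. The index $i$ belongs to $J'(\beta)$ for $D+O(K^{d-1})$ values of $\beta$. The whole window $\{i,\dots,i+\ell_i\}$ belongs to $J'(\beta)$ for at most $(1-\lambda_i)^dD+O(K^{d-1})$ values. This is clear if $\ell_i=0$. For $\ell_i\ge1$ there are two cases.

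- If the window contains a vertex off the edge, it is never contained in $J'(\beta)$.
- Otherwise it runs along the edge, and $(\Delta-\alpha_i)\cap(\Delta-\alpha_{i+\ell_i})$ is a translate of $(1-\lambda_i)\Delta$.

We conclude that

$$\operatorname{codim}\tilde U\ \ge\ D\sum_{i=1}^n\big(1-(1-\lambda_i)^d\big)-O(n^2K^{d-1}).$$

Since $d\ge2$, we have $1-(1-\lambda)^d\ge\lambda+\lambda(1-\lambda)$ on $[0,1]$. By (9), $\sum_i\lambda_i=nq/c$. For an index with $0<\ell_i<c$, we have $\lambda_i(1-\lambda_i)\ge(c-1)/c^2\ge1/(2c)$. Thus

$$\operatorname{codim}\tilde U\ \ge\ \frac{qnD}c+\frac D{2c}-O(n^2K^{d-1}).$$

By (3), the error term is at most $D/(4c)$ when $K\ge Cn^3$. ∎

Call a nonzero subspace $U\subset W$ *semistable* if every subspace $U'\subset U$ satisfies

$$\dim U'\le\frac{\rho(U')}c\dim U.$$

Since $w\le nD$, inequality (6) gives $\dim U'\le ew/c-D/(4c)$ whenever $0<\rho(U')=e<c$. Therefore

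$$\text{every subspace of }W\text{ of codimension at most }D/(4c)\text{ is semistable.}\tag{10}$$

### A.4 The threshold up to $c$ samples

The next proof adapts the stationarity argument of Ådlandsvik, Nenashev, and Taveira Blomenhofer and Casarotti; see [14]. Semistability replaces the group action used there.

**Lemma 10.** *Let $U\subset W$ be semistable of dimension $h$. Evaluation of $U$ at $N$ general points is surjective if $cN\le h-c^2$, and injective if $cN\ge h+c^2$.*

*Proof.* For a tuple $S$ of points, let $U_S$ be the space of fields in $U$ that vanish on $S$. For a general $N$-tuple, put $h_N=\dim U_S$ and $e_N=\rho(U_S)$. Then $e_N=h_N-h_{N+1}$, the sequence $e_N$ is nonincreasing, and $e_0=c$.

Suppose that $e_N=e_{N+1}=e$ with $0<e<c$. Then adding a general point to $S$ does not change the $\mathbb C(X)$-span of $U_S$. Neither does exchanging a point of $S$ for another general point. Exchanging the points one at a time, we see that this span is the same space $E$ for all general $S$.

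Let $U'=U\cap E$. Then $\rho(U')=e$, and $U'_S=U_S$ for general $S$. The sequence of values of $\rho$ for $U'$ starts at $e$ and still equals $e$ at index $N$. Hence $\dim U'=eN+h_N$. But $h\le cN+h_N$ and $h_N>0$, so

$$\frac ec\,h\ \le\ eN+\frac ec\,h_N\ <\ \dim U'.$$

This contradicts semistability.

So once $e_N$ falls below $c$, it decreases strictly until it reaches zero. Let $N_1$ be the first index with $e_{N_1}<c$. Then

$$0\le h-cN_1=h_{N_1}\le c(c-1)/2,\qquad h_{N_1+c-1}=0.$$

Evaluation is surjective for $N\le N_1$ and injective for $N\ge N_1+c-1$. Both claims follow. ∎

### A.5 Proof of Theorem 3

By (5) and Lemma 8, we must show that evaluation of $W$ at $N$ general points has rank $\min(cN,w)$. If $c=1$, each general point lowers the dimension of a nonzero kernel by one, and we are done. Let $c\ge2$. It suffices to treat $N=\lfloor\mu\rfloor$ and $N=\lceil\mu\rceil$, so that $|w-cN|<c$. It also suffices to find one configuration of points with the required rank.

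We specialize points and then perturb them, in the spirit of the differential Horace method [13]. We use the following consequence of the Schur complement formula. If $A(\varepsilon)=A_0+\varepsilon A_1+O(\varepsilon^2)$, then for small $\varepsilon\neq0$,

$$\operatorname{rank}A(\varepsilon)\ \ge\ \operatorname{rank}A_0+\operatorname{rank}\big(A_1:\ker A_0\to\operatorname{coker}A_0\big).\tag{11}$$

**Step 1: too many points on a curve.** Take distinct points $p_1,p_2,\dots$ of $Y\cap X^\circ$. The linear relations among the conditions imposed by the first $L$ points form the space

$$\Omega=\Big\{\omega\in\bigoplus_{l=1}^L\mathcal N_{p_l}^*:\ \sum_l\omega_l(\eta(p_l))=0\text{ for all }\eta\in W\Big\}.$$

Evaluation at points of $Y$ has rank at most $n(\delta K+1)$. So $s=\dim\Omega$ tends to infinity with $L$, and it grows by at most $c$ at each step. Choose $L$ such that

$$c^2+c\le s<c^2+2c.$$

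Then $cL=O(nK)$. After enlarging $C$, we have $cL+K\le D/(4c)$, and in particular $L<N$.

Let $W_0\subset W$ be the space of fields that vanish at $p_1,\dots,p_L$. It has dimension $w-cL+s$, and it is semistable by (10). Choose tangent vectors $\xi_l$ to $X$ at $p_l$ with $dy_1(\xi_l)=1$. For $\eta\in W_0$, the derivative $\partial\eta(p_l)\in\mathcal N_{p_l}$ along $\xi_l$ is well defined, because $\eta(p_l)=0$.

Let $\Bbbk'$ be the field generated over $\Bbbk$ by $F$, the $p_l$ and the $\xi_l$. Let $S$ be a tuple of $N-L$ points that is generic over $\Bbbk'$. Put

$$\kappa=\dim W_0-c|S|=s+w-cN,\qquad\text{so that}\quad c^2<\kappa<c^2+3c.$$

By Lemma 10, evaluation of $W_0$ on $S$ is surjective. Its kernel $R$ therefore has dimension $\kappa$.

**Step 2: nondegeneracy.** We claim that there are no nonzero $\eta\in R$ and $\omega\in\Omega$ such that

$$\omega_l(\partial\eta(p_l))=0\qquad\text{for all }l.\tag{12}$$

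Suppose that there are. Polynomials of degree at most $K$ interpolate arbitrary values at any $K+1$ distinct points. So $\omega$ has more than $K+1$ nonzero entries. Select $K$ of them, and let $U\subset W_0$ be the subspace defined by the corresponding $K$ equations in (12). It contains $\eta$.

These $K$ equations are independent on $W_0$. To see this, take $u=y_1H$, where $H$ is a vector of polynomials of degree at most $K-1$. Its normal field lies in $W_0$, and its derivative at $p_l$ is the class of $H(p_l)$. The values $H(p_l)$ can be prescribed at the $K$ selected points. Hence $\dim U=\dim W_0-K$, and $U$ is semistable by (10).

The space $U$ depends on $\omega$, which may depend on $S$. However, $U$ is defined over $\Bbbk'(\omega)$, and this field has transcendence degree at most $s$ over $\Bbbk'$. Writing $S=(t_1,t_2,\dots)$, we get

$$\sum_i\Big(d-\operatorname{trdeg}\big(t_i\,/\,\Bbbk'(\omega,t_1,\dots,t_{i-1})\big)\Big)\le s.$$

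At most $s$ terms of this sum are nonzero. Deleting the corresponding points leaves a tuple $S'$ that is generic over $\Bbbk'(\omega)$, and

$$c|S'|\ \ge\ c|S|-cs\ =\ \dim U+K-\kappa-cs\ \ge\ \dim U+c^2.$$

The last inequality holds because $\kappa+cs+c^2\le c^3+4c^2+3c\le n^3\le K$. By Lemma 10, evaluation of $U$ on $S'$ is injective. But $\eta\in U$ is nonzero and vanishes on $S'$. This contradiction proves the claim.

**Step 3: a pairing of maximal rank.** For $\tau\in\mathbb C^L$, define a bilinear form on $R\times\Omega$ by

$$B_\tau(\eta,\omega)=\sum_l\tau_l\,\omega_l(\partial\eta(p_l)).$$

Choose $\tau$ to maximize its rank. Suppose that this rank is less than $\min(\kappa,s)$. Then there are a nonzero $\eta$ in the left kernel and a nonzero $\omega$ in the right kernel. Applying (11) to $B_\tau+\varepsilon B_{\tau'}$, maximality forces $B_{\tau'}(\eta,\omega)=0$ for every $\tau'$. This is (12), which is impossible. So $B_\tau$ has rank $\min(\kappa,s)$.

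**Step 4: moving off the curve.** Move each $p_l$ along a holomorphic arc $p_l(\varepsilon)$ in $X$ with initial velocity $\tau_l\xi_l$. Let $A(\varepsilon)$ be the evaluation of $W$ at $S$ and at the points $p_l(\varepsilon)$, written in local trivializations of the normal bundle.

The kernel of $A(0)$ is $R$, so its rank is $w-\kappa$. The annihilator of its image contains $\Omega$ and has dimension $cN-w+\kappa=s$, so it equals $\Omega$. The pairing that $A'(0)$ induces on $R\times\Omega$ is $B_\tau$. By (11),

$$\operatorname{rank}A(\varepsilon)\ \ge\ w-\kappa+\min(\kappa,s)=\min(w,cN).$$

This proves (2). Finally, $\Psi_N$ is dominant exactly when its generic rank is $nN$, that is, when $N\le\mu$. ∎

### A.6 Proofs of the sampling results

*Proof of Theorem 4.* We may assume that $(F,t)$ is generic, where $t=(t_1,\dots,t_N)$.

**Part 1.** The rank of $d\Psi_N$ is constant near $(F,t)$ and is at most $nN$. So the real solutions near $(F,t)$ form a manifold of dimension at least $nD-cN>g$. Its projection to $V^n$ is an immersion, since each $dF(t_i)$ is injective. Lemma 2 applies to all maps near $F$, and $\mathcal M$ is Zariski dense in $X$. Hence the maps that parametrize any one of these surfaces lie in a single orbit, of dimension $g$. So infinitely many surfaces occur.

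**Part 2.** By Theorem 3, the complex fiber of $\Psi_N$ through $(F,t)$ has dimension $g$. It contains the orbit $\{(F\circ\gamma,\gamma^{-1}t):\gamma\in G\}$, which also has dimension $g$.

This orbit is closed. Suppose that $(F\circ\gamma_j,\gamma_j^{-1}t)$ converges. Since $F$ is proper, the sequence $\gamma_j(z)$ is bounded for each $z\in X$. So the $\gamma_j$ are bounded as linear maps of $V_1^*$. The $\gamma_j^{-1}$ are bounded as well, because the $N\ge D$ generic points $t_i$ span $V_1^*$. A subsequence therefore converges in $G$.

The point $x=\Psi_N(F,t)$ is generic in the image of an irreducible variety. So the irreducible components of its fiber are conjugate over $\Bbbk(x)$. Each of them is thus contained in the orbit of a generic pair, and the fiber is a finite union of such orbits. By Lemma 2, two real solutions in one orbit differ by a real $\gamma$, and so give the same surface.

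**Part 3.** Let $N_0=\lceil\mu\rceil$. By Part 2, the complex images $F'(X)$ that contain $x_1,\dots,x_{N_0}$ form a finite list of $d$-dimensional varieties. They are defined over the algebraic closure of $\Bbbk(F,t_1,\dots,t_{N_0})$. The point $t_{N_0+1}$ is generic over this field. So a variety on the list contains $x_{N_0+1}$ only if it contains $F(X)$.

Lemma 2 now gives $F'=F\circ\gamma$, with $\gamma$ real when $F'$ is real. Each generic $t_i$ is the only preimage of $x_i$ under $F$, so $\gamma t_i'=t_i$. ∎

*Proof of Corollary 5.* The proof of Part 1 did not use the condition $K\ge Cn^3$. For recovery, apply Part 3 to the first $n_0$ coordinates. This determines the locations up to $G$. The other coordinates of $F$ are then determined by their values at $N\ge D$ generic points. The asymptotic statement follows from (1). ∎

*Proof of Theorem 6.* We may assume that all the parameters are jointly generic. Let $N_0=\lceil\mu\rceil$, and suppose that a surface contains $N_0+1$ of the data points. If they all come from one component, the surface is that component, by Part 3 of Theorem 4.

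Suppose that exactly $N_0$ of them come from one component. By Part 2, these confine the surface to finitely many $d$-dimensional varieties. The remaining point is generic in $\mathbb C^n$ over their field of definition, so it lies on none of them.

Otherwise each component contributes at most $N_0-1\le\mu$ of the points. By Theorem 3, the $N_0+1$ points are then jointly generic in $\mathbb C^{n(N_0+1)}$. This is impossible, because they lie in the image of $\Psi_{N_0+1}$, which is not dominant. ∎

*Proof of Proposition 7.* Apply Theorem 4 to $(F,f)\in V^{n+r}$. It determines $F$, $f$ and the locations up to a common real $\gamma$, which changes neither $\mathcal S$ nor $f\circ F^{-1}$. The matrix $\Phi=[\phi(t_1)\ \cdots\ \phi(t_D)]$ is invertible, since the points are generic. Write $f=\mathbf a^T\phi$. Then $\mathbf K=\Phi^T\Phi$, and the stated formula is the identity

$$\mathbf a^T\Phi\,(\Phi^T\Phi)^{-1}\Phi^T\phi(t)=\mathbf a^T\phi(t).\qquad∎$$
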